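\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\CG{\mathcal G}
\def\CK{\mathcal K}
\def\CL{\mathcal L}
\def\CX{\mathcal X}
\def\x{\bm x}
\def\y{\bm y}
\def\g{\bm g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A multilevel method for Mimetic Finite Difference discretizations of elliptic problems on meshes with degenerate elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct two-level and multilevel preconditioners for the lowest order nodal mimetic finite difference method on planar meshes of arbitrary simple polygons, with an arbitrary constant symmetric positive definite diffusion tensor on each element. The multilevel method is deterministic and gives condition number at most $3/2$ on every such mesh. The geometry enters only the operation count, through a sum over the elements instead of a maximum. With the trace scaling of the stabilization, construction and application take $O(N)$ exact arithmetic operations on a mesh of size $N$, provided the isoperimetric ratios of the elements, in the metric of the coefficient, have a bounded moment of some order larger than two. No bound is needed on the number of edges of an element, on their lengths, or on the jumps of a scalar coefficient. On random Voronoi meshes of a square, with any scalar coefficient, the expected cost is linear. A randomized variant with logarithmic losses treats convex polyhedra and scalar coefficients.
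\end{abstract}

\section{Introduction}

The mimetic finite difference (MFD) method \cite{BBL} and the closely related virtual element method \cite{VEM} are defined on polygons of any shape. This makes them attractive for meshes that come from local refinement, from cutting a background grid, or from a Voronoi construction. Such meshes contain short edges, thin cells and cells with many vertices, and the error analysis now covers a number of these situations \cite{BS,BCNVV}.

The theory of solvers is more restrictive. Antonietti, Verani and Zikatanov \cite[Theorem~3.5]{AVZ} proved that a two-level preconditioner with a sparsified coarse operator is uniform for the MFD method. Their fine mesh is a refinement of a mesh of convex polygons, each a union of boundedly many shape-regular triangles. Their coefficient is scalar and lies between fixed bounds, and the coarse problem is solved exactly. Later work on virtual elements includes multigrid methods \cite{AMV,ABBV} and domain decomposition methods \cite{BPP,Calvo}; see \cite{BM,CH} for recent results on other polytopal schemes. Zhu \cite{Zhu} obtained auxiliary space preconditioners that are robust under coefficient jumps when the elements have regular subtriangulations. He also observed good behaviour on Voronoi meshes, which his theory does not cover. The bounds we know in this literature depend on the worst element.

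Another approach replaces the stiffness matrix by a graph Laplacian \cite{BHV}. Planar Laplacians with arbitrary weights can be solved in linear time, as shown by Koutis and Miller \cite{KM}, but the quality of the replacement again depends on the worst element. Avron, Chen, Shklarski and Toledo \cite{ACST} therefore keep the badly approximable elements and pass them to a direct solver. Local direct solves are used for a similar purpose in \cite{CW}. When the bad elements are numerous, the general bound remains the $O(N^{3/2})$ of nested dissection \cite{LRT}.

Our purpose is to replace the worst element by an average. Let $n_E$ be the number of vertices of an element $E$, let $N=\sum_En_E$, and let $\rho_E$ be its isoperimetric ratio $|\partial E|^2/|E|$, measured in the metric of the coefficient. For the scheme of \cite{AVZ} on any planar polygonal mesh, and any fixed $\varepsilon>0$, we construct a preconditioner with condition number at most $3/2$. In exact arithmetic it is built and applied in
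\begin{equation}\label{eq:intro}
O\Big(N+\sum_{E\notin\CX}(n_E\rho_E^2)^{1/2+\varepsilon}+\Big(\sum_{E\in\CX}n_E\Big)^{3/2}\Big)
\end{equation}
operations, for every set $\CX$ of exceptional elements (Theorem~\ref{th:main}). The algorithm needs neither $\CX$ nor a mesh hierarchy. The cost is $O(N)$ if the mean of $\rho_E^{2+\delta}$ is bounded for some $\delta>0$. When $n_E$ and $\rho_E$ are uniformly bounded, linear cost already follows from \cite{KM}. The new content is the unbounded case, where the stiffness matrix need not be uniformly equivalent to any graph Laplacian (Proposition~\ref{pr:nolap}).

The main idea is to turn an element into a graph Laplacian gradually. At each level we increase the energy of its affine functions by a fixed factor, and this allows us to merge its vertices along longer arcs of its boundary. The number of arcs decreases at almost the rate at which the number of visits to a level increases. The other ingredients come from earlier work: polynomial stabilization of the recursion \cite{AV}, sparsification of a planar graph in pieces of bounded size \cite{KM}, and the approximation of Schur complements by graph minors due to Li and Schild \cite{LS}, which was used in a recursive solver in \cite{FGLPSY}. Our smoother and coarse space differ from those of \cite{AVZ}. The constants in the operation counts are large, and the results should be read as complexity bounds.

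Section~\ref{sec:mimetic} describes the discretization. The two-level method is analyzed in Section~\ref{sec:two} and the multilevel method in Section~\ref{sec:multi}, which also contains a randomized version for convex polyhedra. Section~\ref{sec:examples} gives classes of meshes on which the cost is linear.

\section{Model problem and its mimetic discretization}\label{sec:mimetic}

On a bounded polygonal domain $\Omega\subset\R^2$ we seek $u\in H_0^1(\Omega)$ with
\[
\int_\Omega K\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in H^1_0(\Omega).
\]
On each mesh element $E$ the coefficient is a constant symmetric positive definite matrix $K_E$. It is called \emph{scalar} if $K_E=\kappa_EI$ for all $E$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm, and $\CK$ for the spectral condition number. Symmetric matrices are ordered as quadratic forms. Arithmetic operations, comparisons and square roots are exact and have unit cost. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on the parameters $\theta$ or $\varepsilon$ introduced below. Numbers that depend only on these parameters are regarded as tabulated.

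Let $L$ be positive semidefinite on an index set $F\cup T$, with $L_{FF}$ positive definite, and let $Q_F,Q_T$ be the restrictions to $F$ and $T$. The Schur complement $S$ of $L$ on $T$ is given by $(Sy,y)=\min\{(Lv,v):Q_Tv=y\}$. If $L$ is positive definite and $H=Q_T^\top-Q_F^\top L_{FF}^{-1}L_{FT}$, then
\begin{equation}\label{eq:schur}
Q_TL^{-1}Q_T^\top=S^{-1},\qquad L^{-1}=Q_F^\top L_{FF}^{-1}Q_F+HS^{-1}H^\top .
\end{equation}

\subsection{Domain partitioning}

Let $\Omega_h$ be any finite partition of $\Omega$ into simple polygons. Every mesh vertex on $\partial E$ counts as a vertex of $E$, so hanging nodes are allowed. The vertices of $E$ in counterclockwise order are $\x_1,\dots,\x_{n_E}$, with indices taken cyclically. By Euler's formula, $N=\sum_En_E$ is at most six times the number of mesh vertices.

On $\R^2$ we use the pair of dual norms
\[
|\g|_E^2=|E|\,K_E\g\cdot\g,\qquad |\bm\xi|_{E,*}^2=|E|^{-1}K_E^{-1}\bm\xi\cdot\bm\xi ,
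\]
and we set
\[
\CL_E=\sum_i|\x_{i+1}-\x_i|_{E,*},\qquad \rho_E=\CL_E^2\sqrt{\det K_E}.
\]
Thus $\rho_E$ is the squared perimeter of $K_E^{-1/2}E$ divided by its area. For a scalar coefficient, $\rho_E=|\partial E|^2/|E|$ whatever the value of $\kappa_E$.

\subsection{Mimetic finite difference discretization}

The space $V_h$ consists of the real functions on the mesh vertices that vanish on $\partial\Omega$. On an element $E$ put $v_i=v(\x_i)$ and
\[
G_Ev=\frac1{|E|}\sum_iv_i\g_i,\qquad \g_i=\tfrac12(\x_{i+1}-\x_{i-1})^\perp,\qquad \tau_E=\frac1{|E|}\sum_iK_E\g_i\cdot\g_i,
\]
where $(a,b)^\perp=(b,-a)$. By the divergence theorem, $G_Ep=\nabla p$ for all $p$ in the space $\mathbb P_1$ of affine functions. The stiffness matrix $A_h$ is defined by $(A_hv,v)=\sum_Ea_h^E(v,v)$, where
\begin{equation}\label{eq:mfd}
a_h^E(v,v)=|G_Ev|_E^2+s_E\min_{p\in\mathbb P_1}\sum_i\big(v_i-p(\x_i)\big)^2,\qquad s_E\ge\tau_E .
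\end{equation}
We call $s_E=\tau_E$ the \emph{trace scaling}. For a scalar coefficient it gives exactly the element matrix of \cite[equation~(4)]{AVZ}. The form $a_h^E$ vanishes only on constants, so $A_h$ is positive definite. Through \eqref{eq:mfd}, a product with $A_h$ costs $O(N)$.

The following lemma removes $G_E$ from the analysis.

\begin{lemma}\label{lm:equiv}
Let $m_E(v)=\min_{p\in\mathbb P_1}\{|\nabla p|_E^2+s_E\sum_i(v_i-p(\x_i))^2\}$. Then
\[
\tfrac13m_E(v)\le a_h^E(v,v)\le3m_E(v).
\]
\end{lemma}

\begin{proof}
Let $p\in\mathbb P_1$ and $w_i=v_i-p(\x_i)$. By the Cauchy--Schwarz inequality,
\[
|G_Ev-\nabla p|_E^2=|G_Ew|_E^2\le\tau_E\|w\|^2\le s_E\|w\|^2 .
\]
Hence $a_h^E(v,v)\le2|\nabla p|_E^2+3s_E\|w\|^2$ for every $p$, which gives the upper bound. For the minimizer $p$ in \eqref{eq:mfd}, the same estimate gives $m_E(v)\le2|G_Ev|_E^2+3s_E\|w\|^2\le3a_h^E(v,v)$.
\end{proof}

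\subsection{Condition number estimates}

We measure the degeneracy of an element by
\begin{equation}\label{eq:Lambda}
\Lambda_E=n_Es_E\CL_E^2 .
\end{equation}

\begin{lemma}\label{lm:Lambda}
With the trace scaling, $\Lambda_E\le n_E\rho_E^2/4$.
\end{lemma}

\begin{proof}
Since $K\bm\xi^\perp\cdot\bm\xi^\perp=(\det K)K^{-1}\bm\xi\cdot\bm\xi$, we have $\tau_E=\frac14\det K_E\sum_i|\x_{i+1}-\x_{i-1}|_{E,*}^2$. Each of these chords has length at most $\CL_E/2$, and their lengths add up to at most $2\CL_E$. Therefore $\tau_E\le\frac14\CL_E^2\det K_E$.
\end{proof}

The analysis in \cite{AVZ} starts from the equivalence of $A_h$ with a graph Laplacian. In our setting this equivalence fails, even when all elements are squares.

\begin{proposition}\label{pr:nolap}
For every $n\ge2$ there is a mesh of twelve unit squares with $N\lesssim n$ such that, for $K=I$ and the trace scaling, $\CK(L^{-1}A_h)\gtrsim n$ for every symmetric positive definite $L$ with nonpositive off-diagonal entries.
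\end{proposition}

\begin{proof}
Divide $(0,3)\times(0,4)$ into unit squares and split the edge $[1,2]\times\{2\}$ into $n$ equal parts. Let $v=x-3/2$ at the interior vertices. On the two squares that contain the split edge, $v$ is affine. The other squares have four vertices each, so $(A_hv,v)\lesssim1$.

On the same two squares $s_E\ge1$. The least squares error of $|x-3/2|$ by affine functions at $n+1$ equispaced points of $[1,2]$ is positive and asymptotic to $n/48$. Hence $(A_h|v|,|v|)\gtrsim n$. On the other hand $(L|v|,|v|)\le(Lv,v)$, and the claim follows.
\end{proof}

\section{Two-level preconditioners}\label{sec:two}

We work in a class of forms that is closed under coarsening. A \emph{network} $\CG$ with parameter $\mu\ge1$ consists of the following data.
\begin{enumerate}
\item[(i)] A finite set of nodes, each carrying one unknown.
\item[(ii)] Edges $e$ with weights $w_e>0$, possibly parallel. We set $\delta_e(v)=v(a)-v(b)$ if $e$ joins distinct nodes $a,b$, and $\delta_e(v)=v(a)$ if $e$ is a loop at $a$. A loop represents a connection to the Dirichlet boundary.
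\item[(iii)] A set of \emph{active} elements $E\in\Omega_h$, each with a list of \emph{ports}. Port $i$ has a position $\y_i$, a weight $\omega_i>0$ and a value $v_i$, which is either the unknown at a specified node or the constant $0$. The positions form a subsequence of $\x_1,\dots,\x_{n_E}$, and $\sum_i\omega_i=n_Es_E$.
\end{enumerate}
The matrix $A$ of the network is defined by
\begin{equation}\label{eq:network}
\begin{aligned}
(Av,v)&=\sum_ew_e\delta_e(v)^2+\sum_{E\text{ active}}m_E(v),\\
m_E(v)&=\min_{p\in\mathbb P_1}\Big\{\mu|\nabla p|_E^2+\sum_i\omega_i\big(v_i-p(\y_i)\big)^2\Big\}.
\end{aligned}
\end{equation}
We require $A$ to be positive definite. We also require planarity in the following sense. Add a hub for each active element and join it to the nodes of its ports. The resulting graph must have a plane drawing in which the edges leave each hub in the cyclic order of its list.

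The size $|\CG|$ is the number of edges plus the number of ports. The matrix of $m_E$ is diagonal minus rank at most three, so $A$ is stored and applied in $O(|\CG|)$ operations.

The finest network $\CG_0$ has the interior vertices as nodes, no edges, and $\mu=1$. All elements are active, with a port of weight $s_E$ at every vertex. Placing each hub inside its element shows that $\CG_0$ is planar. Its size is $N$, and by Lemma~\ref{lm:equiv} its matrix satisfies
\begin{equation}\label{eq:A0}
\tfrac13A_0\le A_h\le3A_0 .
\end{equation}

The first step of the coarsening is called \emph{grouping}. Given $\mu'\ge\mu$ and an active element $E$, put $d_E=(\mu'/(n_Es_E))^{1/2}$. Scan the list of ports. A group starts at the first unassigned port and contains all subsequent ports within arc length $d_E$ of it, measured along $\partial E$ in the norm $|\cdot|_{E,*}$. For each group $\Gamma$ do the following.
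\begin{itemize}
\item Create a node with unknown $z_\Gamma$.
\item For each $i\in\Gamma$ create an edge with energy $\omega_i(v_i-z_\Gamma)^2$. It is a loop if $v_i$ is the constant $0$.
\item Replace the ports in $\Gamma$ by one port with value $z_\Gamma$, weight $\omega_\Gamma=\sum_{i\in\Gamma}\omega_i$, and position $\y_\Gamma$ equal to that of the first port in $\Gamma$.
\end{itemize}
Finally, set the parameter to $\mu'$. An element left with one port has $m_E\equiv0$. It ceases to be active and its port is dropped. We call the result $\CG^+$ and its matrix $A^+$.

Algorithm~\ref{alg:coarse} completes the coarsening. It depends on an integer $r$, and its second and third steps are supplied by Lemmas~\ref{lm:division} and~\ref{lm:minor}.

\begin{algorithm}[ht]
\caption{Coarsening: $\CG_H\leftarrow(\CG,\mu')$}\label{alg:coarse}
\begin{algorithmic}[1]
\State Form $\CG^+$ by grouping.
\State Partition the edges of $\CG^+$ into pieces $P$ of at most $r$ edges. A node of $P$ is a \emph{terminal} if it belongs to another piece or carries a port.
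\State Replace each piece by a smaller one with the same terminals. Keep the active elements and their ports. The result is $\CG_H$, with matrix $A_H$.
\end{algorithmic}
\end{algorithm}

Let $T$ be the set of all terminals and $F$ the set of the other nodes of $\CG^+$. Let $H$ be the operator in \eqref{eq:schur} for $L=A^+$. Let $Q$ be the restriction from the nodes of $\CG^+$ to those of $\CG$, and $Q_H$ the restriction from the nodes of $\CG_H$ to $T$. The two-level preconditioner is
\begin{equation}\label{eq:B}
B^{-1}=R+I_H^hA_H^{-1}(I_H^h)^\top,\qquad R=QQ_F^\top(A^+_{FF})^{-1}Q_FQ^\top,\qquad I_H^h=QHQ_H .
\end{equation}
The matrix $A^+_{FF}$ is block diagonal, with one block of order at most $2r$ for each piece. Thus $R$ is a block Jacobi smoother.

\subsection{Spectral equivalence results}

We need three lemmas, one for each step of Algorithm~\ref{alg:coarse}. Define
\begin{equation}\label{eq:q}
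q(t)=\sum_{E:\ \Lambda_E>t}\min\big\{n_E,\ 2(\Lambda_E/t)^{1/2}\big\}.
\end{equation}

\begin{lemma}\label{lm:group}
$\CG^+$ is a network with $|\CG|$ edges and at most $q(\mu')$ ports, and
\[
\frac{\mu}{3\mu'}A^{-1}\le Q(A^+)^{-1}Q^\top\le4A^{-1}.
\]
\end{lemma}

\begin{proof}
Each old port becomes one edge. If $E$ has $k\ge2$ groups, their first ports are more than $d_E$ apart along $\partial E$, so $k-1<\CL_E/d_E=(\Lambda_E/\mu')^{1/2}$. Hence $\Lambda_E>\mu'$ and $k\le2(\Lambda_E/\mu')^{1/2}$. Also $k\le n_E$. This proves the counts. Each new node collects consecutive edges at a hub, so planarity is preserved.

Fix an element $E$ that is active in $\CG$, and write $\Gamma(i)$ for the group of port $i$. By the choice of $d_E$, every $p\in\mathbb P_1$ satisfies
\begin{equation}\label{eq:move}
\sum_i\omega_i\big(p(\y_i)-p(\y_{\Gamma(i)})\big)^2\le n_Es_Ed_E^2|\nabla p|_E^2=\mu'|\nabla p|_E^2 .
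\end{equation}
The contributions of $E$ before and after grouping are the minima over $p$ of
\begin{align*}
\mathcal F(v,p)&=\mu|\nabla p|_E^2+\sum_i\omega_i\big(v_i-p(\y_i)\big)^2,\\
\mathcal F^+(v,z,p)&=\mu'|\nabla p|_E^2+\sum_i\omega_i(v_i-z_{\Gamma(i)})^2+\sum_\Gamma\omega_\Gamma\big(z_\Gamma-p(\y_\Gamma)\big)^2 .
\end{align*}
For $i\in\Gamma$ write
\[
v_i-p(\y_i)=(v_i-z_\Gamma)+\big(z_\Gamma-p(\y_\Gamma)\big)+\big(p(\y_\Gamma)-p(\y_i)\big).
\]
With \eqref{eq:move} and $\mu\le\mu'$, this gives $\mathcal F(v,p)\le4\mathcal F^+(v,z,p)$ for all $z$. Conversely, the choice $z_\Gamma=p(\y_\Gamma)$ gives
\[
\mathcal F^+(v,z,p)\le3\mu'|\nabla p|_E^2+2\sum_i\omega_i\big(v_i-p(\y_i)\big)^2\le3(\mu'/\mu)\mathcal F(v,p).
\]
Now minimize over $p$, sum over the elements and add the unchanged edges. If $(v,z)$ has zero energy in $\CG^+$, then $v=0$, and the new edges force $z=0$. So $A^+$ is positive definite. Its Schur complement on the old nodes lies between $\frac14A$ and $3(\mu'/\mu)A$, and \eqref{eq:schur} concludes the proof.
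\end{proof}

For a partition of the edges into pieces, let $\partial P$ be the set of nodes that $P$ shares with other pieces.

\begin{lemma}\label{lm:division}
There are absolute constants $c_0,r_0$ with the following property. For $r\ge r_0$, the $m$ edges of a planar multigraph can be partitioned in $O(m)$ operations into pieces of at most $r$ edges with $\sum_P|\partial P|\le c_0m/\sqrt r$.
\end{lemma}

\begin{proof}
We use \cite[Theorem~1]{KMS}. For $r'$ above an absolute constant, the edges of a biconnected triangulated plane graph with $n>r'$ vertices can be covered in linear time by $O(n/r')$ regions. Each region has at most $r'$ vertices, of which $O(\sqrt{r'})$ are shared with other regions.

If $m\le r$, take one piece. Otherwise cut every edge into three parts, which makes the graph simple, and triangulate. Apply the theorem with $r'=\lfloor r/3\rfloor$ and assign each part to one region that contains it. The original edges whose three parts go to a given region form a piece. Every remaining edge forms a piece by itself. Such an edge contains a shared subdivision vertex, so there are $O(m/\sqrt r)$ of them. For a piece $P$ of the first kind, a node of $\partial P$ is either a shared vertex of its region, or lies in that region only and is an endpoint of a remaining edge. Summing proves the bound.
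\end{proof}

To \emph{contract} an edge $e$ means to impose $\delta_e(v)=0$. For an ordinary edge this identifies its endpoints. For a loop it removes the node and turns the other edges at that node into loops at its neighbours. Edges on which $\delta_e$ becomes identically zero are eventually discarded.

The next lemma is a deterministic variant of \cite[Theorem~1.2]{LS}, with one more logarithm. The idea of an unbiased choice between deleting, contracting and reweighting an edge is taken from that paper.

\begin{lemma}\label{lm:minor}
Let $P$ be a set of at most $r$ weighted edges with $D\ge1$ terminals among its nodes. Suppose that its form is positive definite on the vectors that vanish at the terminals. In $r^{O(1)}$ operations one can delete, contract and reweight edges, without removing or identifying terminals, to obtain $P'$ with the same property and with at most $128D\lceil\log_2(6D)\rceil^2$ edges. The Schur complements on the terminals satisfy $\frac12S_P\le S_{P'}\le2S_P$.
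\end{lemma}

\begin{proof}
Put $k=\lceil\log_2(6D)\rceil$ and $\gamma=32k^2D$. We may assume that $P$ has more than $4\gamma$ edges. In this proof $T$ is the terminal set of $P$. Let $Z$ be the orthogonal projector onto $\ker S_P$, and factor $S_P+Z=Y^\top Y$. The matrices $Z$ and $Y$ stay fixed.

We modify one edge at a time. Let $m$ be the current number of edges, where an edge with $\delta_e\equiv0$ is counted until it is deleted. Write $\delta_e(v)=b_e^\top v$ and set
\[
L=\sum_ew_eb_eb_e^\top+Q_T^\top ZQ_T,\qquad X=YQ_TL^{-1}Q_T^\top Y^\top,\qquad\Phi=\tr(X^k+X^{-k}).
\]
Initially $L$ is positive definite, $X=I$ by \eqref{eq:schur}, and $\Phi=2D$. Define
\[
\ell_e=w_eb_e^\top L^{-1}b_e\in[0,1],\qquad u_e=\sqrt{w_e}\,X^{-1/2}YQ_TL^{-1}b_e .
\]
From $\sum_ew_eb_eb_e^\top\le L$ we get $\sum_eu_eu_e^\top\le I$. Each of the two inequalities
\begin{equation}\label{eq:good}
\|u_e\|^2\le2D/m,\qquad u_e^\top(X^k+X^{-k})u_e\le2\Phi/m
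\end{equation}
therefore fails for fewer than $m/2$ edges. Choose an edge $e$ that satisfies both.

\emph{The two moves.} Multiply $w_e$ by $1+\sigma$. By the Sherman--Morrison formula, $X$ becomes
\[
X'=X^{1/2}(I-\eta u_eu_e^\top)X^{1/2},\qquad\eta=\frac{\sigma}{1+\sigma\ell_e}.
\]
As $\sigma$ increases from $-1$ to $\infty$, $\eta$ increases from $-1/(1-\ell_e)$ to $1/\ell_e$. The first endpoint is deletion, which keeps $L$ positive definite if $\ell_e<1$. The second is contraction. Hence both values
\[
\eta=\pm1/\max\{\ell_e,1-\ell_e\}
\]
are admissible, $|\eta|\le2$, and at least one of the two moves removes $e$.

Let $\zeta=|\eta|\,\|u_e\|^2$. While $m>4\gamma$ we have $\zeta\le4D/m\le1/(32k^2)$, so $X'$ is positive definite. Contracting an edge all of whose endpoints are terminals would make $X'$ singular, so this never happens.

\emph{The change of $\Phi$.} The Lieb--Thirring inequality \cite{LT} states that $\tr(X^{1/2}UX^{1/2})^k\le\tr(X^kU^k)$ for positive definite $X,U$ and integers $k\ge1$. Apply it to $X'$ and to $(X')^{-1}$. For $u_e\neq0$ and $U=I-\eta u_eu_e^\top$,
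\[
U^{\pm k}=I+\big((1-\eta\|u_e\|^2)^{\pm k}-1\big)\frac{u_eu_e^\top}{\|u_e\|^2}.
\]
For either sign of the exponent, Taylor's formula gives
\[
\tfrac12\big[(1+\zeta)^{\pm k}+(1-\zeta)^{\pm k}\big]-1\le\tfrac12k(k+1)\zeta^2(1-\zeta)^{-k-2}\le2k^2\zeta^2 .
\]
By \eqref{eq:good}, the average of the new values of $\Phi$ over the two moves is thus at most
\[
\Phi+2k^2\eta^2\|u_e\|^2\,u_e^\top(X^k+X^{-k})u_e\le(1+\gamma/m^2)\Phi .
\]
This is also true when $u_e=0$.

\emph{Termination.} Let $\Psi=\ln\Phi-4\gamma/m$. On average over the two moves, $\ln\Phi$ increases by at most $\gamma/m^2$, while $-4\gamma/m$ decreases by at least $2\gamma/m^2$. We take the move with the smaller value of $\Phi\exp(-4\gamma/m)$. It lowers $\Psi$ by at least $\gamma/m^2\ge r^{-2}$.

Initially $\Psi<\ln(2D)$. Since always $\Phi\ge2D$, we have $\Psi\ge\ln(2D)-1$ as long as $m\ge4\gamma$. So $m=4\gamma$ is reached after at most $r^2$ moves. Each move costs $r^{O(1)}$ operations, because the quantities in \eqref{eq:good} involve only integer powers of $X$.

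At the end $\ln\Phi\le\ln(2D)+1$, so $\Phi\le6D\le2^k$. The spectrum of $X$ lies in $[\frac12,2]$, that is,
\[
\tfrac12(S_P+Z)\le S_{P'}+Z\le2(S_P+Z).
\]
A vector in $\ker S_P$ has an extension $v$ with $\delta_e(v)=0$ for all $e$, and this extension survives every move. So $S_{P'}$ also vanishes on the range of $Z$, and $Z$ can be dropped from the inequalities. The definiteness property of $P'$ follows from that of $L$.
\end{proof}

A piece without terminals is simply discarded in Algorithm~\ref{alg:coarse}. Given $0<\theta<1$, we fix $r\ge r_0$ so large that
\begin{equation}\label{eq:r}
c_0C_\theta/\sqrt r\le\theta,\qquad\text{where }C_\theta=1+128\lceil\log_2(12r)\rceil^2 .
\end{equation}

\begin{proposition}\label{pr:step}
Algorithm~\ref{alg:coarse} produces a network $\CG_H$ with parameter $\mu'$, and
\begin{equation}\label{eq:step}
|\CG_H|\le\theta|\CG|+C_\theta\,q(\mu'),\qquad\frac{\mu}{6\mu'}A^{-1}\le B^{-1}\le8A^{-1}.
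\end{equation}
The construction, and each application of $R$, $I_H^h$ or $(I_H^h)^\top$, costs $O(|\CG|)$.
\end{proposition}

\begin{proof}
A vector on a piece that vanishes at its terminals, extended by zero, has the same energy in $\CG^+$. So Lemma~\ref{lm:minor} applies to each piece, with $D=D_P\le2r$. By Lemmas~\ref{lm:group} and~\ref{lm:division},
\[
\sum_PD_P\le c_0|\CG|/\sqrt r+q(\mu'),
\]
and the size bound follows from \eqref{eq:r}. Deleting and contracting edges preserves planarity and the order of the edges at the hubs. The work on each piece is bounded in terms of $r$, which gives the cost.

Let $M$ be the matrix on $T$ of the forms $m_E$ of $\CG^+$. The Schur complements of $A^+$ and $A_H$ on $T$ are $S=M+\sum_PS_P$ and $S'=M+\sum_PS_{P'}$. Hence $\frac12S\le S'\le2S$. Together with the definiteness property of the pieces $P'$, this shows that $A_H$ is positive definite. By \eqref{eq:schur},
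\[
B^{-1}=R+QH(S')^{-1}H^\top Q^\top,\qquad Q(A^+)^{-1}Q^\top=R+QHS^{-1}H^\top Q^\top .
\]
The first operator lies between one half and twice the second. Lemma~\ref{lm:group} completes the proof.
\end{proof}

We can now state the two-level result.

\begin{theorem}\label{th:two}
Let $A_h$ be given by \eqref{eq:mfd} on any planar polygonal mesh, and let $t\ge1$ and $0<\theta<1$. The preconditioner \eqref{eq:B} obtained from $\CG_0$ with $\mu'=t$ satisfies
\[
\CK(B^{-1}A_h)\le432\,t,\qquad|\CG_H|\le\theta N+C_\theta\,q(t).
\]
Apart from the coarse solve, it is built and applied in $O(N)$ operations. If $t\ge\max_E\Lambda_E$, the coarse operator is a planar graph Laplacian with at most $\theta N$ edges and loops.
\end{theorem}

\begin{proof}
By \eqref{eq:A0} and \eqref{eq:step}, $\frac1{18t}A_h^{-1}\le B^{-1}\le24A_h^{-1}$. The size and the cost are given by Proposition~\ref{pr:step}. If $t\ge\max_E\Lambda_E$, then $q(t)=0$.
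\end{proof}

\begin{remark}
Under the hypotheses of \cite{AVZ}, Lemma~\ref{lm:Lambda} bounds $\max_E\Lambda_E$ in terms of the mesh regularity alone. Theorem~\ref{th:two} then gives a uniform two-level preconditioner whose condition number bound depends neither on the coefficient nor on the coarsening ratio $\theta$.
\end{remark}

\section{Multilevel preconditioners}\label{sec:multi}

We use two classical results. First, let $C$ be symmetric with $c_1A^{-1}\le C\le c_2A^{-1}$. Then $\nu$ steps of the Chebyshev iteration for $A$, preconditioned by $C$ and started from zero, define a symmetric linear operator $C^{(\nu)}$ with
\begin{equation}\label{eq:cheb}
\|I-C^{(\nu)}A\|_A\le2\exp\big(-2\nu\sqrt{c_1/c_2}\big).
\end{equation}
Each step needs one product with $C$ and one with $A$.

Second, a positive definite matrix of order $n$ with a planar graph can be ordered and factored in $O(n^{3/2})$ operations, with $O(n\log n)$ nonzeros in the factor \cite{LRT}. The same holds blockwise for blocks of bounded size. If the three coefficients of each $p$ in \eqref{eq:network} are kept as unknowns at the hub, we obtain a positive definite matrix with a planar block graph whose Schur complement is $A$. So a network of size $n$ can be solved exactly in $O(n\log(2+n))$ operations, after a setup of $O(n^{3/2})$.

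Fix $\varepsilon>0$ and a perfect square $t$ with $t^\varepsilon\ge24$. Put
\[
\alpha=\tfrac12+\varepsilon,\qquad\lambda=t^\alpha,\qquad\nu=12\sqrt t\le\lambda/2,\qquad\theta=1/(2\lambda).
\]
The method is described in Algorithm~\ref{alg:multi}, where $A_j$ is the matrix of $\CG_j$.

\begin{algorithm}[ht]
\caption{Multilevel preconditioner $B_{ML}$}\label{alg:multi}
\begin{algorithmic}[1]
\State For $j=0,1,\dots$ obtain $\CG_{j+1}$ from $\CG_j$ by Algorithm~\ref{alg:coarse} with $\mu'=t^{j+1}$. Let $R_j$ and $I_j$ be the smoother and the prolongation in \eqref{eq:B}. Stop at the first $J$ with $|\CG_J|\le\lambda^{2J}$.
\State Set $B_J^{-1}=A_J^{-1}$, computed by nested dissection.
\State For $j<J$ let $B_j^{-1}$ be $\nu$ Chebyshev steps for $A_j$ on the interval $[\frac1{12t},12]$, preconditioned by $R_j+I_jB_{j+1}^{-1}I_j^\top$.
\State Let $B_{ML}^{-1}$ be six Chebyshev steps for $A_h$ on $[\frac16,\frac92]$, preconditioned by $B_0^{-1}$.
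\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $A_h$ be given by \eqref{eq:mfd} on any partition of $\Omega\subset\R^2$ into simple polygons, with any symmetric positive definite $K_E$ and any $s_E\ge\tau_E$. Then $B_{ML}$ is symmetric positive definite and
\begin{equation}\label{eq:main}
\|I-B_{ML}^{-1}A_h\|_{A_h}\le\tfrac15,\qquad\CK(B_{ML}^{-1}A_h)\le\tfrac32 .
\end{equation}
The construction is deterministic. The construction and each application of $B_{ML}^{-1}$ take at most $C_\varepsilon W$ operations, where $C_\varepsilon$ depends only on $\varepsilon$ and
\[
W=N+\min_{\CX\subset\Omega_h}\Big\{\sum_{E\notin\CX}\Lambda_E^{1/2+\varepsilon}+\Big(\sum_{E\in\CX}n_E\Big)^{3/2}\Big\}.
\]
\end{theorem}

\begin{proof}
We first bound the sizes $N_j=|\CG_j|$. Let $\CX$ attain the minimum. In \eqref{eq:q}, use $n_E$ for $E\in\CX$. For the other elements use $(\Lambda_E/t^j)^{1/2}\le(\Lambda_E/t^j)^\alpha$, which is valid when $\Lambda_E>t^j$. This gives
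\[
q(t^j)\le2W\lambda^{-j}+W^{2/3}.
\]
We have $N_0\le W$, and $N_{j+1}\le N_j/(2\lambda)+C_\theta q(t^{j+1})$ by \eqref{eq:step}. Induction yields
\[
N_j\le4C_\theta\big(W\lambda^{-j}+W^{2/3}\big).
\]
If the construction does not stop at level $j$, then $\lambda^{2j}<N_j$. The number $x=\lambda^jW^{-1/3}$ then satisfies $x^2<4C_\theta(1+1/x)$, so $x\lesssim1$. Consequently $J$ is finite, $\lambda^J\lesssim W^{1/3}$, and
\begin{equation}\label{eq:sizes}
N_j\lesssim W\lambda^{-j}\quad(0\le j\le J),\qquad N_J\le\lambda^{2J}\lesssim W^{2/3}.
\end{equation}

The cost of the construction is therefore of order $\sum_jN_j+N_J^{3/2}\lesssim W$. One application of $B_0^{-1}$ calls $B_j^{-1}$ at most $\nu^j$ times. By \eqref{eq:sizes} and $\nu\le\lambda/2$, its cost is of order
\[
\sum_{j<J}\nu^{j+1}N_j+\nu^JN_J\log(2+N_J)\lesssim W\sum_{j<J}2^{-j}+W2^{-J}(J+1)\lesssim W .
\]

Next we show that $\frac12A_j^{-1}\le B_j^{-1}\le\frac32A_j^{-1}$ for all $j$. This holds for $j=J$. If it holds for $j+1$, then \eqref{eq:step} with $\mu'/\mu=t$, and $R_j\ge0$, give
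\[
\frac1{12t}A_j^{-1}\le R_j+I_jB_{j+1}^{-1}I_j^\top\le12A_j^{-1}.
\]
By \eqref{eq:cheb}, $\|I-B_j^{-1}A_j\|_{A_j}\le2\exp(-2)<\frac12$, which is the claim for $j$.

Finally, \eqref{eq:A0} gives $\frac16A_h^{-1}\le B_0^{-1}\le\frac92A_h^{-1}$. Since $2\exp(-12/\sqrt{27})<\frac15$, the bounds \eqref{eq:main} follow from \eqref{eq:cheb}.
\end{proof}

With Lemma~\ref{lm:Lambda} this proves \eqref{eq:intro}. By \eqref{eq:main}, the discrete problem is solved to relative accuracy $\mathrm{tol}\le1/2$ in the energy norm with $O(W\log(1/\mathrm{tol}))$ operations.

\begin{remark}
Suppose that $a_h^E(v,v)=\sum_ew_e\delta_e(v)^2$, summed over the sides of $E$, with $w_e\ge0$. For a scalar coefficient and the trace scaling, this holds for nonobtuse triangles and for rectangles with four vertices, at any aspect ratio. Such an element can enter $\CG_0$ through its sides, without ports. The proof is unchanged, and $E$ then contributes only to the term $N$ in $W$.
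\end{remark}

\subsection{Polyhedral meshes}

Let now $\Omega_h$ be a conforming mesh of convex polyhedra in $\R^3$, with a scalar coefficient. On each face take a quadrature rule with nonnegative weights at the vertices that is exact on $\mathbb P_1$. Applying these rules to $\int_{\partial E}v\,\bm n$ defines vectors $\g_i$ with $G_Ep=\nabla p$ and $\sum_i\|\g_i\|\le|\partial E|$. Define $A_h$ by \eqref{eq:mfd} with the trace scaling, and put $\varrho_E=h_E|\partial E|/|E|$, where $h_E$ is the diameter of $E$.

In place of planarity we use the approximate partial Cholesky factorization of \cite[Lemma~5.7]{DKPRS}. Let $L$ be the Laplacian of a connected weighted multigraph with $n$ vertices and $m$ edges. Let $T$ be a nonempty set of vertices with complement $F$, and let $0<\delta<1$. With probability at least $1-\delta$, that algorithm computes in $(m+n)\log^{O(1)}(n/\delta)$ operations
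\[
\widetilde L=U\diag(D,\widetilde S)U^\top,\qquad U=\begin{pmatrix}U_{FF}&0\\U_{TF}&I\end{pmatrix},\qquad\tfrac12L\le\widetilde L\le2L .
\]
Here $U_{FF}$ is triangular, $D$ is diagonal, and $\widetilde S$ is a Laplacian on $T$ with $|T|\log^{O(1)}(n/\delta)$ edges.

\begin{theorem}\label{th:3d}
In this setting let $0<\varepsilon\le\frac12$ and $W=\sum_En_E\varrho_E^{1+2\varepsilon}$. With probability at least $1-1/W$, a randomized algorithm yields a preconditioner that satisfies \eqref{eq:main} and is built and applied in $O(W\log^{O(1)}W)$ operations.
\end{theorem}

\begin{proof}
Drop planarity and the ordering of the ports from the definition of a network. Lemma~\ref{lm:equiv} does not use the dimension. The spectral bounds of Lemma~\ref{lm:group} use only that each port is within distance $d_E$ of $\y_\Gamma$ in the norm $|\cdot|_{E,*}$. Since $\tau_E\le\kappa_E|\partial E|^2/|E|$, it suffices that each group has Euclidean diameter at most $d=h_E(\mu'/(n_E\varrho_E^2))^{1/2}$.

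If $d\ge h_E$, use one group. Otherwise group the ports by the cells of a Cartesian grid of cubes of diameter $d$. The convex surface $\partial E$ meets $O(h_E^2/d^2)$ cubes. So the number of ports at level $j$ is
\[
q_j\lesssim\sum_En_E\min\{1,\varrho_E^2t^{-j}\}\le W\lambda^{-j}.
\]
Since $n_E\varrho_E^2\le W^2$, the first level $J$ without ports satisfies $J\lesssim\log W$.

Replace steps 2 and 3 of Algorithm~\ref{alg:coarse} as follows. Turn the loops of $\CG^+$ into edges to one extra ground vertex, and let $T$ consist of this vertex and the nodes that carry ports. Every connected component of the edge graph meets $T$, because $A^+$ is positive definite. Factor each component, and remove the row and column of the ground vertex. The forms $m_E$ involve only nodes of $T$, so adding them gives
\[
\widetilde A=U\diag(D,A_H)U^\top,\qquad\tfrac12A^+\le\widetilde A\le2A^+,
\]
where $A_H$ is the matrix of a network on the port nodes. The operator $Q\widetilde A^{-1}Q^\top$ has the form $R+I_H^hA_H^{-1}(I_H^h)^\top$ with $R\ge0$, and it satisfies the spectral bounds in \eqref{eq:step}.

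There are $O(N\log W)$ factorizations, each on $O(N)$ vertices, so a fixed negative power of $W$ is an adequate choice of $\delta$. The network at level $J$ is empty. Level $j<J$ costs $q_j\log^{O(1)}W$ to build and to visit. Steps 3 and 4 of Algorithm~\ref{alg:multi} give \eqref{eq:main} as before, and $\sum_{j<J}\nu^{j+1}q_j\lesssim W$ gives the cost.
\end{proof}

\section{Examples}\label{sec:examples}

We return to planar meshes and use the trace scaling.

\begin{corollary}\label{co:linear}
Let $\delta>0$ and $C_*\ge1$. Suppose that some $\CX\subset\Omega_h$ satisfies
\[
\sum_{E\notin\CX}\rho_E^{2+\delta}\le C_*N,\qquad\sum_{E\in\CX}n_E\le C_*N^{2/3}.
\]
Then, for a suitable $\varepsilon=\varepsilon(\delta)$, the preconditioner of Theorem~\ref{th:main} is built and applied in $O(N)$ operations, with a constant that depends only on $\delta$ and $C_*$. If also $n_E\le C_*$ for $E\notin\CX$, the exponent $2+\delta$ can be replaced by $1+\delta$.
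\end{corollary}

\begin{proof}
Take $\alpha=(2+\delta)/(4+\delta)>\frac12$. Lemma~\ref{lm:Lambda} and Young's inequality give
\begin{equation}\label{eq:young}
\Lambda_E^\alpha\le n_E^\alpha\rho_E^{2\alpha}\le n_E+\rho_E^{2+\delta}.
\end{equation}
For the last statement take $\alpha=(1+\delta)/2$.
\end{proof}

Let the coefficient be scalar, with arbitrary positive values. If $E$ is star-shaped with respect to a disc of radius $\beta h_E$, then $\beta h_E|\partial E|/2\le|E|\le h_E^2$, so $\rho_E\le4/\beta^2$. The corollary thus covers all meshes of such elements, however many and however short their edges are. Unbalanced quadtrees and the meshes of Proposition~\ref{pr:nolap} are of this kind. It also covers a uniform grid on a square cut by a fixed number of straight lines, however thin the cut cells are, since these have $O(N^{1/2})$ vertices in total.

In the last example the thin cells are spread over the whole domain.

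\begin{proposition}
Let $\Omega_h$ be the Voronoi partition of the unit square generated by $n\ge3$ independent uniform points, with any scalar coefficient. For $\varepsilon=1/18$, the expected cost of building and applying $B_{ML}$ is $O(n)$. The bounds \eqref{eq:main} hold for every realization.
\end{proposition}

\begin{proof}
Euler's formula gives $N\lesssim n$. By \eqref{eq:young} with $\delta=\frac12$, it suffices to bound the expectation of $\rho_E^{5/2}$ for the cell $E$ of the first point $\y$. Let $r_E$ be its inradius. By convexity, $|E|\ge r_E|\partial E|/2$ and $|\partial E|\le\pi h_E$, so $\rho_E\le2\pi h_E/r_E$.

Let $d_1\le d_2$ be the distances from $\y$ to the two nearest other points, and let $b$ be its distance to $\partial\Omega$. The cell contains the part in $\Omega$ of the disc of radius $d_1/2$ about $\y$. It also contains half of the disc of radius $\min\{d_2/2,b\}$ about $\y$. Hence $r_E\gtrsim\max\{d_1,\min\{d_2,b\}\}$. For $0<\sigma\le1$,
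\[
\Pr(\sqrt n\,d_2<\sigma)\lesssim\sigma^4,\qquad\Pr(\sqrt n\,d_1<\sigma,\ \sqrt n\,b<\sigma)\lesssim\sigma^3 .
\]
So $(\sqrt n\,r_E)^{-1}$ has moments of every order below three bounded uniformly in $n$.

If $h_E>2\sigma$, the cell contains a point at distance $\sigma$ from $\y$. The open disc of radius $\sigma$ about that point contains no generator. Fix a $\sigma/2$-net, of bounded cardinality, of the points of $\overline\Omega$ within distance $\sigma$ of $\y$. One of the discs of radius $\sigma/2$ about the net points is then empty, and each of them meets $\Omega$ in an area $\gtrsim\sigma^2$. Thus $\Pr(h_E>2\sigma)\lesssim\exp(-cn\sigma^2)$ with an absolute $c>0$, and every moment of $\sqrt n\,h_E$ is bounded uniformly in $n$. H\"older's inequality concludes the proof.
\end{proof}

\section{Conclusions}

For the lowest order nodal MFD scheme \eqref{eq:mfd} in the plane, an absolute bound on the condition number can be reached on every polygonal mesh. With the trace scaling, linear cost requires only that the elements be well shaped on average. The cost bound is not linear when a fixed fraction of the elements becomes arbitrarily thin, and we do not know whether the exponent $1/2+\varepsilon$ can be lowered. The piece size required by \eqref{eq:r} is far too large for practical use. We have not implemented the method or analyzed rounding errors.

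\end{document}
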